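\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{pf}[1]{\par\noindent\emph{#1.}}{\hfill$\square$\par\smallskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{An inverse Lyapunov problem\\ for contraction analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contraction measure is a Finsler-Lyapunov function that decays along the variational dynamics of some system. We determine which smooth, strongly convex Finsler structures are contraction measures. The criterion is an inequality on finite nets of geodesics under tension, and it also determines how fast a contracting system must move. For a complete symmetric structure on a surface, single geodesics suffice: those with endpoints in any given compact set must have bounded length. In dimension three, no bound on the number of edges suffices. A system that contracts a periodic, non-flat structure on $\R^d$ grows at least quadratically. For symmetric periodic structures on the plane, the optimal exponent is three.
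\end{abstract}

\section{Introduction}

In Lyapunov theory the certificate can be chosen before the dynamics. A smooth, proper, positive definite function with a single critical point is a Lyapunov function for at least one system, its own gradient flow. Many design methods begin with such a choice and then ask how much of the descent the actuators can realize.

Contraction analysis \cite{LS} studies the convergence of solutions towards each other. Forni and Sepulchre \cite{FS} recast it as Lyapunov theory on the tangent bundle. Their certificate is a Finsler-Lyapunov function, typically a power of a Finsler structure $F$, and they call it a \emph{contraction measure} when it decays along the variational system. Converse theorems construct the certificate from the system \cite{WD}. We ask the opposite question. \emph{Given $F$, is there any system that contracts it?} If there is none, a design based on $F$ fails even with full actuation. Gradient descent on the tangent bundle is of no help, because the motion of tangent vectors is dictated by the motion of their base points. Some obstructions are known in the Riemannian case, notably closed geodesics \cite{CFL,HC,SB}. We know of no condition that is both necessary and sufficient.

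This paper gives one, for smooth and strongly convex $F$ on any manifold. Regard finitely many geodesics as cables under tension. They exert forces at their endpoints. Theorem \ref{thm:main} states that $F$ is a contraction measure exactly when a weighted sum of these forces bounds the total of tension times length, for every such net. The admissible weights are the admissible speed limits for a system contracting at unit rate, up to a factor arbitrarily close to one.

On surfaces the criterion becomes much simpler. By Theorem \ref{thm:surf}, a complete symmetric structure is a contraction measure if and only if the geodesics with endpoints in any given compact set have bounded length. Every continuous state-dependent rate can then be achieved. No curvature assumption is made. The result fails for asymmetric structures, even when the geodesics are straight lines. In dimension three it fails for Riemannian structures, even if all nets up to a given size are tested.

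We also study the speed limits of periodic structures on $\R^d$, which arise when a metric in phase variables is lifted. Theorem \ref{thm:per} shows that a vector field of subquadratic growth can contract such a structure only if the structure is a constant norm in suitable coordinates. For symmetric structures on the plane the same holds for subcubic growth, and cubic growth allows non-flat examples.

Section \ref{sec:not} fixes the notation. Sections \ref{sec:nets} and \ref{sec:main} introduce nets and prove the criterion, which Section \ref{sec:lit} compares with earlier work. Section \ref{sec:rates} treats prescribed rates, Section \ref{sec:surf} surfaces, and Section \ref{sec:per} periodic structures.

\section{Notation and preliminaries}
\label{sec:not}

Let $\M$ be a connected smooth manifold without boundary, of dimension $d\ge2$. Throughout, a \emph{Finsler structure} $F:T\M\to\R_{\ge0}$ is positively homogeneous in the tangent vector $v$, smooth and positive for $v\neq0$, and \emph{strongly convex}: the Hessian of $V:=F^2/2$ in $v$ is positive definite for $v\ne0$. This is the standard setting of \cite{BCS}, and is more regular than that of \cite{FS}. The structure is \emph{symmetric} if $F(x,-v)=F(x,v)$. We write $S\M:=\{F=1\}$, $\dist$ for the induced distance, and $F^*(x,\xi):=\max\{\xi v\,|\,F(x,v)\le1\}$ for the dual norm. Subscripts denote partial derivatives in coordinates.

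The \emph{momentum} of $v\neq0$ is the covector $p(x,v):=F_v(x,v)$, also written $p(v)$. It satisfies $p(v)v'\le F(x,v')$, with equality exactly when $v'$ is a nonnegative multiple of $v$. The derivative of $F$ along the variational system of $\dot x=f(x)$ is
\[
\Lie_fF(x,v):=F_x(x,v)f(x)+F_v(x,v)\,Df(x)\,v .
\]
It is independent of coordinates and linear in $f$. For a function $\chi$,
\begin{equation}\label{eq:leib}
\Lie_{\chi f}F=\chi\,\Lie_fF+d\chi(v)\,p(v)f .
\end{equation}
Geodesics have unit speed unless stated otherwise, and need not be minimizing. Along a geodesic $\gamma$, the Euler-Lagrange equation $\frac{d}{ds}p(\dot\gamma)=F_x(\gamma,\dot\gamma)$ gives
\begin{equation}\label{eq:noether}
\frac{d}{ds}\big[p(\dot\gamma)f(\gamma)\big]=\Lie_fF(\gamma,\dot\gamma).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\section{Contraction measures and nets}
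\label{sec:nets}

\begin{definition}
A $C^1$ vector field $f$ \emph{contracts} $F$ if $\Lie_fF\le-1$ on $S\M$. The structure $F$ is a \emph{contraction measure} if such a field exists.
\end{definition}

This agrees with \cite{FS} for the functions $F^k$, $k>1$, and the region $\M$. Indeed, suppose that $\Lie_{f(t,\cdot)}F^k\le-\alpha(F^k)$ with $\alpha$ of class $\mathcal K$. Freezing $t$ and evaluating on $S\M$ shows that a multiple of $f(t,\cdot)$ contracts $F$. The converse follows from homogeneity. If $F$ is complete, a contracting field is forward complete, because its speed $F(x,f(x))$ decays along solutions.

By \eqref{eq:noether}, a contracting field satisfies
\begin{equation}\label{eq:two}
\ell\le p(\dot\gamma(0))f(\gamma(0))-p(\dot\gamma(\ell))f(\gamma(\ell))
\end{equation}
for every geodesic $\gamma:[0,\ell]\to\M$. Nets record the nonnegative combinations of these inequalities.

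\begin{definition}
A \emph{net} is a finite family of geodesics $\gamma_i:[0,\ell_i]\to\M$, its \emph{edges}, with \emph{tensions} $\tau_i\ge0$. Its \emph{load} at $x$ is the covector
\[
\xi(x):=\sum_{\gamma_i(0)=x}\tau_i\,p(\dot\gamma_i(0))-\sum_{\gamma_i(\ell_i)=x}\tau_i\,p(\dot\gamma_i(\ell_i)).
\]
\end{definition}

\begin{example}
For the Euclidean norm and $f(x)=-x$, equality holds in \eqref{eq:two}. Summing over the edges gives $\sum_i\tau_i\ell_i=-\sum_x\xi(x)x$, which is Maxwell's identity for frames \cite{Max}.
\end{example}

\section{An inverse theorem for contraction analysis}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $F$ be a Finsler structure on $\M$ and let $w:\M\to\R_{>0}$ be continuous. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$, some smooth vector field $f$ contracts $F$ and satisfies $F(x,f(x))\le(1+\varepsilon)w(x)$ on $\M$.
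\item[(b)] Every net satisfies
\begin{equation}\label{eq:net}
\sum_i\tau_i\ell_i\le\sum_x w(x)\,F^*(x,\xi(x)).
\end{equation}
\end{itemize}
Moreover, $F$ is a contraction measure if and only if (b) holds for some $w$.
\end{theorem}

In particular, a net with positive tensions and zero load rules out contraction. A closed geodesic is such a net. The next example shows that there are others, even in a structure whose geodesics are those of the Euclidean plane.

\begin{example}\label{ex:randers}
On $\R^2$ take the Randers structure $F(x,v)=|v|+du(x)v$, where $u$ is smooth, compactly supported, and $|du|<1$. Its geodesics are straight lines, and $p(v)=v^T/|v|+du$. Let $x_1,\dots,x_{2n}$ be the vertices of a regular polygon on the unit circle. Orient each side from its even vertex to its odd vertex, and give it unit tension. The load is
\[
\xi(x_j)=-2\sin\!\big(\tfrac{\pi}{2n}\big)\,x_j^T+2(-1)^j\,du(x_j).
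\]
It vanishes if $du(x_j)=(-1)^j\sin(\frac{\pi}{2n})x_j^T$. A sum of disjoint rescaled bumps achieves this with $\max|du|=O(1/n)$. Thus $F/|v|$ is as close to $1$ as we wish, and no system contracts $F$.
\end{example}

\begin{pf}{Proof of Theorem \ref{thm:main}}
If $f$ contracts $F$, summing \eqref{eq:two} gives
\[
\sum_i\tau_i\ell_i\le\sum_x\xi(x)f(x)\le\sum_xF(x,f(x))F^*(x,\xi(x)).
\]
It therefore remains to show that (b) implies (a). We do so in four steps.

\emph{(i) A solution with no regularity.}
Fix finitely many geodesics. The quantity $\sum\xi(x)f(x)-\sum\tau_i\ell_i$ is linear in $\tau$ and affine in the values of $f$ at the endpoints. Let $\tau$ range over the simplex, and each value over the compact convex set $\{F(x,\cdot)\le w(x)\}$. By (b) and the minimax theorem, one choice of values satisfies \eqref{eq:two} for all these geodesics. By Tychonoff's theorem, there is a section $f_0$ of $T\M$ with $F(x,f_0(x))\le w(x)$ that satisfies \eqref{eq:two} for every geodesic.

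Let $\Gamma\subset T\M$ be the fiberwise convex hull of the closure of the graph of $f_0$. It is closed, by Carath\'eodory's theorem. Its fibers $\Gamma_y$ are nonempty, convex, and contained in $\{F\le w\}$. Short geodesics depend continuously on their distinct endpoints $y,y'$. Hence \eqref{eq:two} holds along them with any values $\eta\in\Gamma_y$, $\eta'\in\Gamma_{y'}$.

In a chart, put $z=y'-y$. Along the short geodesic, $\dot\gamma=z/\ell+O(\ell)$. So both end momenta equal $p(y,z)+O(|z|)$, their difference is $\int F_x\,ds=F_x(y,z)+O(|z|^2)$, and $\ell=F(y,z)+O(|z|^2)$. Multiplying \eqref{eq:two} by $F(y,z)$ gives, locally uniformly,
\begin{equation}\label{eq:loc}
V_v(y,z)(\eta'-\eta)+V_x(y,z)\eta+2V(y,z)\le C|z|^2\big(|z|+|\eta'-\eta|\big).
\end{equation}
This also holds for $z=0$.

\emph{(ii) An implicit Euler step.}
Fix an auxiliary complete Riemannian metric, with norm $\|\cdot\|$ and geodesic flow $\Phi_t$ on $T\M$. Given $x$ and $t>0$, we seek $g\in T_x\M$ such that
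\begin{equation}\label{eq:res}
\|tg\|\le1,\qquad (y,\eta):=\Phi_t(x,g)\in\Gamma .
\end{equation}
Let $b$ bound the norms in $\Gamma$ over the closed unit ball about $x$. Every solution has $\|g\|\le b$. If $tb\le1$, a solution exists by Kakutani's theorem, applied on $\{\|g\|\le b\}$ to the map that sends $g$ to the fiber $\Gamma_{\exp_x(tg)}$, parallel transported back to $x$.

In this step and the next, $x$ lies in a compact coordinate ball and $t$ is small. The constants and the threshold for $t$ depend on the ball. For smooth maps $A,B$,
\begin{equation}\label{eq:exp}
y=x+tg+t^2A(t,x,g),\qquad \eta=g+tB(t,x,g).
\end{equation}
Compare solutions at $(x,t)$ and at a nearby $(x+\Delta x,t+\Delta t)$. Put $e=|\Delta x|+|\Delta t|$. By \eqref{eq:exp}, both $z=\Delta y$ and $t\Delta\eta$ equal $t\Delta g+O(e+t^2|\Delta g|)$. Hence
\[
t|\Delta g|\le C(|z|+e),\qquad t\Delta\eta=z+O(e+t|z|).
\]
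Multiplying \eqref{eq:loc} by $t$ now gives $2V(y,z)\le C|z|\big(e+t|z|+|z|^2\big)$. Since $t$ and $z$ are small,
\begin{equation}\label{eq:lip}
|\Delta y|+t|\Delta g|\le Ce .
\end{equation}
Thus the solution of \eqref{eq:res} is unique and locally Lipschitz in $(x,t)$.

\emph{(iii) A state-dependent step preserves contraction.}
Let $\{\chi_j\}$ be a partition of unity subordinate to a locally finite cover by such balls. Put $\sigma=\sum_j\sigma_j\chi_j$, with constants $\sigma_j>0$, and $t(x)=\sigma(x)^2$. By the choice of the $\sigma_j$, we can make $\sigma+|d\sigma|$ smaller than a prescribed positive number on each ball. Then \eqref{eq:res} defines a locally Lipschitz vector field $g$ on $\M$.

Let $g$ be differentiable at $x$, let $v\in S_x\M$, and let dots denote derivatives along $v$. Set $u=t\dot g$ and $\kappa=t+|\dot t|$. By \eqref{eq:lip}, $u$ and $\dot y$ are bounded. By \eqref{eq:exp},
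\[
\dot y=v+u+O(\kappa),\qquad \dot\eta=\dot g+O(\kappa+|u|).
\]
Dividing \eqref{eq:loc} by the square of the increment of $x$ and passing to the limit, we get
\[
V_v(y,\dot y)\dot\eta+V_x(y,\dot y)\eta+2V(y,\dot y)\le0 .
\]
The functions $V,V_x,V_v$ are Lipschitz on bounded sets, and $t\le\kappa$. Therefore
\[
V_v(x,v+u)\dot g+V_x(x,v)g+1\le C\kappa+C\kappa|u|/t .
\]
Strong convexity gives $\big(V_v(x,v+u)-V_v(x,v)\big)\dot g\ge c|u|^2/t$. Since $\Lie_gV=\Lie_gF$ on $S\M$, it follows that
\[
\Lie_gF(x,v)+1\le C\kappa+\frac{C\kappa|u|-c|u|^2}{t}\le \frac{C\kappa^2}{t}=C\big(\sigma+2|\dot\sigma|\big)^2 .
\]
Also $F(x,g)\le w(y)+O(t)$. Given $\delta>0$, a suitable $\sigma$ thus yields $F(x,g)\le(1+\delta)w(x)$ everywhere, and $\Lie_gF\le-(1-\delta)$ on $S_x\M$ for almost every $x$.

\emph{(iv) Smoothing.}
Let $g_j$ be a mollification of $g$ in the $j$th chart. The derivative of $g$ is locally bounded and $F_x,F_v$ are continuous. So, as the mollifier shrinks, $g_j\to g$ and $\Lie_{g_j}F\le-(1-\delta)+o(1)$, uniformly for unit vectors over the support of $\chi_j$. For $\tilde g=\sum\chi_jg_j$, \eqref{eq:leib} and $\sum d\chi_j=0$ give
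\[
\Lie_{\tilde g}F=\sum_j\chi_j\Lie_{g_j}F+\sum_jd\chi_j(v)\,p(v)(g_j-g).
\]
If each mollifier is small enough, then $\Lie_{\tilde g}F\le-(1-2\delta)$ on $S\M$ and $F(x,\tilde g)\le(1+2\delta)w$. Take $f=\tilde g/(1-2\delta)$ with $\delta$ small.
\end{pf}

\section{Revisiting some literature on contracting fields}
\label{sec:lit}

\subsection{Necessary conditions and sufficient conditions}

In the Riemannian case, $f$ contracts $F$ when $-f$ is strongly monotone with modulus one. Topological and metric consequences of the existence of such fields are derived in \cite{CFL}, and the contractibility of invariant contraction regions is observed in \cite{SB}. The work closest to our question is that of Harapanahalli and Coogan \cite{HC}. They seek necessary conditions for invariant metrics on homogeneous spaces, and exclude certain circle orbits and closed geodesics from contraction regions. A closed geodesic is the one-edge, zero-load case of \eqref{eq:net}.

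The standard sufficient condition is a strongly geodesically convex function, whose gradient flow contracts \cite{WS}. This construction is Riemannian. Ohta and Sturm \cite{OS} show that it fails already in normed spaces, and characterize contracting Finsler gradient flows by an inequality of the form \eqref{eq:two}.

A compact Riemannian surface with strictly convex boundary and no closed geodesic carries a strictly convex function. This was proved by curvature flow in \cite{BGL}; see also \cite[Lemma 2.2]{PSUZ}. Convex sets on complete Riemannian surfaces are studied by curve shortening in \cite{Ban}. Theorem \ref{thm:surf} concerns Finsler structures, assumes no convex barrier, and obtains a uniform rate on a noncompact surface.

\subsection{Sources of the methods}

Step (i) above is in the spirit of the Debrunner-Flor lemma \cite{DF}, and step (ii) is a Yosida approximation \cite{Bre}. The additional point is the estimate in step (iii), which allows a variable step and a state-dependent norm.

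The stresses of Section \ref{sec:rates} are oriented one-dimensional varifolds. White \cite{Whi} relates isoperimetric inequalities in compact Riemannian manifolds to the absence of stationary varifolds. Our separation argument follows the pattern of Sullivan \cite{Sul}, and the condition at infinity is modeled on convexity for supports in linear partial differential equations \cite[Chapter X]{Hor}. Lemmas \ref{lem:max} and \ref{lem:straight} are variants of the maximum principle of Solomon and White \cite{SW}. We prove them in the form needed here.

\section{Prescribed contraction rates}
\label{sec:rates}

A \emph{stress} is a finite nonnegative Borel measure $\mu$ on $S\M$ with compact support. Its \emph{carrier} is the projection of its support to $\M$. Given a compact $K\subset\M$, we say that $\mu$ is \emph{balanced off $K$} if $\int\Lie_XF\,d\mu=0$ for every smooth vector field $X$ that vanishes near $K$. For $K=\emptyset$ we say \emph{balanced}. By \eqref{eq:noether}, arclength weighted by tension turns a net into a stress that is balanced off its loaded points.

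\begin{theorem}\label{thm:rates}
Let $\mathcal A\subseteq S\M$ be closed. The following are equivalent.
\begin{itemize}
\item[(a)] For every continuous $\lambda:\M\to\R$, some smooth $f$ satisfies $\Lie_fF<-\lambda$ on $\mathcal A$.
\item[(b)] Among the stresses supported in $\mathcal A$, only the zero stress is balanced, and for each compact $K$ those balanced off $K$ have their carriers in a common compact set.
\end{itemize}
\end{theorem}

\begin{pf}{Proof}
Assume (a). The choice $\lambda=0$ excludes nonzero balanced stresses. Suppose that stresses $\mu_n$ of unit mass are balanced off $K$, and that their carriers contain points $x_n$ leaving every compact set. Choose a continuous $\lambda\ge0$ with $\int\lambda\,d\mu_n\ge n$, and let $f$ be given by (a). If $\chi$ is smooth, compactly supported, and equal to $1$ near $K$, then
\[
n\le-\int\Lie_fF\,d\mu_n=-\int\Lie_{\chi f}F\,d\mu_n\le\max_{S\M}|\Lie_{\chi f}F|
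\]
for all $n$, which is absurd.

Assume (b). Choose compact sets $\emptyset=K_0=K_1\subseteq K_2\subseteq\dots$ whose interiors cover $\M$, such that each stress in $\mathcal A$ balanced off $K_j$ has its carrier in $K_{j+1}$. Let $\mathcal A_j$ be the part of $\mathcal A$ over $K_j$. Starting from $f_0=0$, we construct $f_j$ such that $h_j:=-\lambda-\Lie_{f_j}F$ is positive on $\mathcal A_{j+1}$.

We claim that some $X$ vanishing near $K_j$ satisfies $\Lie_XF<h_j$ on $\mathcal A_{j+2}$. Otherwise the Hahn-Banach theorem separates the subspace of these $\Lie_XF$ from the open convex set $\{\varphi<h_j\}$ in $C(\mathcal A_{j+2})$. The separating functional is a nonzero stress $\mu$, balanced off $K_j$, with $\int h_j\,d\mu\le0$. But $\mu$ is then supported in $\mathcal A_{j+1}$, where $h_j>0$. This proves the claim, and we set $f_{j+1}=f_j+X$. The sequence $f_j$ is eventually constant on each compact set, and its limit satisfies (a).
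\end{pf}

\section{Contraction on surfaces}
\label{sec:surf}

\subsection{Single geodesics suffice}

\begin{theorem}\label{thm:surf}
Let $F$ be a complete symmetric Finsler structure on a surface $\M$. The following are equivalent.
\begin{itemize}
\item[(a)] $F$ is a contraction measure.
\item[(b)] For each compact set, the geodesics with both endpoints in it have bounded length.
\item[(c)] For every continuous $\lambda:\M\to\R$, some smooth $f$ satisfies $\Lie_fF<-\lambda$ on $S\M$.
\end{itemize}
\end{theorem}

The idea is that the complement of a carrier is locally convex away from the load. A loop pulled tight around the carrier therefore becomes a geodesic there, and (b) applies to it. In the two lemmas, $F$ is as in the theorem and $Z$ is the carrier of a stress $\mu$ balanced off $K$.

\begin{lemma}\label{lem:max}
Let $u$ be smooth near $z\in Z\setminus K$, with $du(z)\ne0$, and suppose that $u|_Z$ has a local maximum at $z$. If $\gamma$ is a geodesic with $\gamma(0)=z$ and $du(\dot\gamma(0))=0$, then $(u\circ\gamma)''(0)\le0$.
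\end{lemma}

\begin{pf}{Proof}
Suppose not. After subtracting $u(z)+|x-z|^4$, we may assume that $u(z)=0$ and that the maximum is strict. Near $z$, let $T$ be the unit vector field with $du(T)=0$ and $T(z)=\dot\gamma(0)$. Define $N$ by $p(T)N=0$ and $du(N)=1$. Set $a(v):=du(v)\,p(v)N$.

For $v=\alpha T+\beta N$ with $\beta\neq0$,
\[
a(v)=F(v)-p(v)(\alpha T)\ge F(v)-F(\alpha T)>0 .
\]
The last inequality is clear if $\alpha=0$. Otherwise symmetry gives $p(\alpha T)N=0$, so $F(v)>p(\alpha T)v=F(\alpha T)$. Thus $a\ge0$ on $S\M$, with zeros only at $\pm T$.

Write $\dot\gamma=\alpha T+\beta N$, so that $\alpha(0)=1$ and $\beta=(u\circ\gamma)'$. Then $p(\dot\gamma)N=(\beta/\alpha)F_{vv}(T)[N,N]+O(\beta^2)$. By \eqref{eq:noether} and symmetry,
\[
\Lie_NF(z,\pm T)=F_{vv}(T)[N,N]\,(u\circ\gamma)''(0)>0 .
\]
Hence, for some $k>0$, we have $ka+\Lie_NF>0$ on the unit vectors over a small closed disc $B$ about $z$. We take $B$ disjoint from $K$, with $u<0$ on $Z\cap B\setminus\{z\}$.

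Choose $0<\varepsilon\le k^{-1/2}$ with $u<-\varepsilon$ on $Z\cap\partial B$. Let $\chi$ be supported inside $B$ and equal to $1$ near $Z\cap B\cap\{u\ge-\varepsilon\}$. Put $\phi(s)=e^{-1/(s+\varepsilon)}$ for $s>-\varepsilon$, and $\phi(s)=0$ otherwise. Then $\phi'\ge k\phi$ for $s\le0$. Over $Z\cap B$, the field $X=\chi\phi(u)N$ satisfies
\[
\Lie_XF=\phi'(u)a+\phi(u)\Lie_NF\ge\phi(u)(ka+\Lie_NF)\ge0,
\]
and the last inequality is strict near $z$. So $\int\Lie_XF\,d\mu>0$, a contradiction.
\end{pf}

\begin{lemma}\label{lem:straight}
Let $B$ be an open ball about $o\notin Z$, disjoint from $K$, with radius less than the injectivity radius at $o$. Every path in $B\setminus Z$ starting at $o$ is homotopic in $B\setminus Z$, with fixed endpoints, to a radial geodesic.
\end{lemma}

\begin{pf}{Proof}
Call $x\in B$ visible if the radial segment from $o$ to $x$ misses $Z$. The visible points form an open star-shaped set. It suffices to show that this set is closed in $B\setminus Z$.

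Use geodesic polar coordinates $(r,\theta)$. Suppose that $(r_0,\theta_0)\notin Z$ is a limit of visible points and is not visible. For small $\varepsilon$, the set $Z$ misses the disc $r\le\varepsilon$ and the box $|r-r_0|,|\theta-\theta_0|\le\varepsilon$. The box contains a visible point. Its angle $\theta_1$ differs from $\theta_0$, say $\theta_1>\theta_0$. In the rectangle $Q=[\varepsilon,r_0]\times[\theta_0-\varepsilon,\theta_1]$, the set $Z$ meets the line $\theta=\theta_0$ and misses the three sides $r=\varepsilon$, $r=r_0$, $\theta=\theta_1$.

Geodesics in $Q$ that are graphs over $r$ solve a smooth equation $\theta''=G(r,\theta,\theta')$ with $G(r,\theta,0)=0$. So there is $A>0$ with $|G|\le A|\theta'|$ for $|\theta'|\le1$. For small $\kappa>0$, the function $u=\theta+\kappa e^{2Ar}$ attains its maximum over $Z\cap Q$ in the interior of $Q$. At that point, the geodesic tangent to the level curve has $\theta'=-2A\kappa e^{2Ar}$. Along it,
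\[
\frac{d^2u}{dr^2}=G+4A^2\kappa e^{2Ar}\ge2A^2\kappa e^{2Ar}>0 .
\]
This contradicts Lemma \ref{lem:max}.
\end{pf}

\begin{pf}{Proof of Theorem \ref{thm:surf}}
Clearly (c) implies (a), and (a) implies (b) by \eqref{eq:two}. We assume (b) and verify the condition of Theorem \ref{thm:rates} for $\mathcal A=S\M$.

\emph{(i) Setup.}
By (b), $\M$ is not compact. Each nontrivial homotopy class of loops at a point contains a geodesic loop. These loops have bounded length, so the fundamental group is finite. The fundamental group of a noncompact surface is free, so it is trivial here, and we identify $\M$ with $\R^2$.

Given a nonempty compact $K$, let $D$ be a closed Euclidean disc containing $K$ in its interior. By (b) and completeness, some open Euclidean disc $D'\supset D$ contains all geodesics with endpoints in $D$. For $K=\emptyset$, take $D=D'=\emptyset$. It suffices to show that $Z\subseteq\overline{D'}$ for the carrier $Z$ of every stress balanced off $K$. Suppose instead that $q\in Z\setminus\overline{D'}$.

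\emph{(ii) Tight loops.}
Fix a point $o$ on a circle that encloses $Z\cup\overline{D'}$. For $n\ge1$, consider the Lipschitz loops at $o$ that lie in $(\M\setminus Z)\cup D$ and wind $n$ times around $q$. Let $\ell>0$ be the infimum of their lengths. Take such loops $c_k$, parameterized on $[0,1]$ with constant speeds $\ell_k\to\ell$. By completeness and the Arzel\`a-Ascoli theorem, we may assume that they converge uniformly to a loop $c$.

Suppose that $c(s)\notin D$. For $s_1<s_2$ near $s$ and $k$ large, Lemma \ref{lem:straight} applies to $c_k|_{[s_1,s_2]}$. Replacing this arc by the radial geodesic gives another admissible loop. Hence
\[
\dist(c_k(s_1),c_k(s_2))\ge(s_2-s_1)\ell_k-(\ell_k-\ell).
\]
In the limit, $\dist(c(s_1),c(s_2))=(s_2-s_1)\ell$. Thus $c$ is a geodesic of speed $\ell$ wherever it is outside $D$.

\emph{(iii) The winding number is bounded.}
Let $\Lambda$ bound the lengths of geodesics with endpoints in $D\cup\{o\}$. Between its first and last visits to $D$, the loop $c$ stays in $D'$. Its initial and final arcs have length at most $\Lambda$. If $c$ misses $D$, it is a single such arc. So, for large $k$, the loop $c_k$ consists of at most two arcs of length at most $\Lambda+1$, each with an endpoint at $o$, and at most one arc in $D'$. The arc in $D'$ changes $\arg(x-q)$ by less than $\pi$.

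Fix a small $\delta>0$, independent of $n$. Cut each of the other arcs into at most $(\Lambda+1)/\delta+1$ pieces of length at most $\delta$. A piece that starts at distance at least $2\delta$ from $q$ lies in a fixed compact subset of $\M\setminus\{q\}$, so it changes the argument by a bounded amount. Any other piece is, by Lemma \ref{lem:straight}, homotopic in $\M\setminus\{q\}$ to a short geodesic. If that geodesic is not a point, some linear function is strictly monotone along it. It then misses a ray from $q$ and changes the argument by less than $2\pi$.

Thus $n$ is bounded by a constant independent of $n$, which is a contradiction.
\end{pf}

\subsection{The role of symmetry and dimension}

Example \ref{ex:randers} satisfies (b) and not (a), so symmetry is needed. In dimension three, nets of bounded size cannot replace single geodesics.

\begin{proposition}\label{prop:three}
For every $n$, there is a Riemannian structure on $\R^3$, Euclidean outside a compact set, that is not a contraction measure, although \eqref{eq:net} holds for some continuous $w$ and all nets with at most $n$ edges.
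\end{proposition}

\begin{pf}{Proof}
Take a convex polytope with triangular faces and more than $n$ edges. On the unit sphere, join the outer normals of adjacent faces by great-circle arcs. This gives a connected graph $\Theta$. The three arcs at a vertex leave along the outer normals to the sides of the corresponding triangle, so no two are parallel. Give each arc a tension equal to the length of the corresponding edge of the polytope. The loads vanish, because the side vectors of a triangle sum to zero.

Let $\kappa:\mathbb S^2\to[0,1]$ be smooth with zero set $\Theta$. Let $\beta$ be smooth and supported in $(\frac12,2)$, with $\beta(1)=0$ and $\beta'\le1$, and with $\beta'(r)=1$ exactly at $r=1$. In spherical coordinates $(r,\omega)$, define the metric
\[
dr^2+W^2g_{\mathbb S^2},\qquad W=r-(1-\kappa(\omega))\beta(r).
\]
Here $W=1$ on the unit sphere, and $W_r\ge0$ with equality exactly on $\Theta\subset\{r=1\}$. The second fundamental form of the unit sphere vanishes on $\Theta$. So $\Theta$ is a net with zero load, and the metric is not a contraction measure.

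The Hessian of $r^2/2$ is $dr^2+rWW_r\,g_{\mathbb S^2}$. It is positive semidefinite, and definite off $\Theta$. For each edge $e$, let $U_e\subset S\M$ be an open neighborhood of the two unit tangents to $e$ at its midpoint. If these neighborhoods are small, the tangents of a geodesic never meet two of them. Otherwise, by the convexity of $r^2$, a limiting geodesic would start tangent to an edge and stay in $\{r\le1\}$, either forever or until the midpoint of another edge. Convexity would then force $r=1$ along it, so it would stay in $\Theta$. This is impossible, since a geodesic in $\Theta$ cannot pass through a vertex.

We check condition (b) of Theorem \ref{thm:rates} for $\mathcal A_e=S\M\setminus U_e$. To bound the carriers, test with $\phi(r)\partial_r$, where $\phi$ vanishes up to a large radius and $\phi'>0$ beyond it. Now let $\mu$ be a balanced stress in $\mathcal A_e$, with carrier $Z$. Testing with $\nabla(r^2/2)$ gives $Z\subseteq\Theta$. If $\psi$ vanishes on $\Theta$, testing with $\psi\nabla\psi$ gives $d\psi(v)=0$ on the support of $\mu$. Over the midpoint of $e$, that support could thus contain only tangents to $e$. So $Z$ misses this midpoint.

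If $Z\ne\emptyset$, follow a path in $\Theta$ from the midpoint to its first point $z$ in $Z$. Near $z$, the set $Z$ lies in one half-edge, or in two that meet at an angle less than $\pi$. Hence there is a function $u$ with positive definite Hessian whose restriction to $Z$ has a strict local maximum $u(z)=0$. With $\chi,\phi$ as in Lemma \ref{lem:max}, the field $\chi\phi(u)\nabla u$ contradicts balance. So $\mu=0$.

Theorem \ref{thm:rates} now gives $f_e$ with $\Lie_{f_e}F<-1$ on $\mathcal A_e$. The tangents of a net with at most $n$ edges lie in a single $\mathcal A_e$. Therefore the net satisfies \eqref{eq:net} with $w=1+\max_eF(\cdot,f_e)$.
\end{pf}

\section{Periodic contraction measures}
\label{sec:per}

Let $F$ be a Finsler structure on $\R^d$ that is invariant under a full lattice of translations. Call it \emph{flat} if a diffeomorphism of $\R^d$ makes it independent of $x$. Contraction of a flat structure is a matrix measure condition in the new coordinates \cite[Section VI]{FS}. Write $\|f\|_R:=\max_{|x|\le R}|f(x)|$.

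\begin{theorem}\label{thm:per}
Let $F$ be periodic and not flat, and let $f$ contract $F$.
\begin{itemize}
\item[(a)] There is $c>0$ such that $\|f\|_R\ge cR^2$ for all $R\ge1$.
\item[(b)] If $d=2$ and $F$ is symmetric, then $\limsup_{R\to\infty}\|f\|_R/R^3>0$.
\end{itemize}
\end{theorem}

For globally Lipschitz systems, then, periodic structures certify nothing beyond constant norms and changes of coordinates. The exponent in (b) is optimal.

\begin{example}\label{ex:cubic}
In coordinates $(x,z)$, take $2V=a(z)^2v_1^2+v_2^2$, where $a>0$ is smooth, periodic and not constant. The curvature $-a''/a$ is not identically zero, so $F$ is not flat. Let
\[
f=-(k,z),\qquad k=Ax\rho,\qquad \rho=(1+z^2+A^4x^4)^{1/2}.
\]
Then $k_x\ge A\rho$ and $k_z^2\le A^2x^2\le\rho$. For a large constant $A$,
\[
-\Lie_fV=v_2^2+a^2k_zv_1v_2+a^2\Big(k_x+\frac{za'}{a}\Big)v_1^2
\ge\frac{v_2^2}{2}+a^2\rho\Big(A-\frac{|a'|}{a}-\frac{a^2}{2}\Big)v_1^2\ge V .
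\]
So $2f$ contracts $F$, and $\|f\|_R=O(R^3)$.
\end{example}

\begin{pf}{Proof of Theorem \ref{thm:per}}

\emph{(i) Symmetries.}
Let $\mathfrak k$ be the space of smooth periodic fields $Y$ with $\Lie_YF=0$. It is the Lie algebra of the isometry group of the quotient torus. That group is compact, since it is a closed group of isometries of an associated Riemannian metric \cite{MT}. We use the following theorem of Conner and Raymond \cite{CR}: a compact connected Lie group acting effectively on a closed aspherical manifold is a torus, and its isotropy groups are finite.

Thus $\mathfrak k$ has a basis $Y_1,\dots,Y_m$ of commuting, pointwise independent fields. If $m=d$, their flows give global coordinates in which $F$ is constant. Hence $m<d$.

\emph{(ii) Averages of $f$ transverse to the symmetries are small.}
If $\nu$ is a locally finite measure on $S\M$ that is invariant under the geodesic flow, then \eqref{eq:leib} and \eqref{eq:noether} give
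\begin{equation}\label{eq:parts}
-\int\phi\,\Lie_fF\,d\nu=\int d\phi(v)\,p(v)f\,d\nu
\end{equation}
for smooth, compactly supported $\phi$. In this step $\nu$ is the Liouville measure, which is smooth, periodic and invariant.

For $\phi$ supported in the open unit ball, put $\phi_{a,L}(x)=\phi((x-a)/L)$. Say that a smooth periodic one-form $\omega$ has \emph{order $j$} if, for each such $\phi$, there is $C$ with
\begin{equation}\label{eq:order}
\Big|\int\phi_{a,L}\,\omega(f)\,dx\Big|\le CL^{d-j}\max_{|x-a|\le L}|f|\qquad\text{for all } a\in\R^d,\ L\ge1 .
\end{equation}
Every form has order $0$. We claim that if every form has order $j$, and $\omega(Y)=0$ for all $Y\in\mathfrak k$, then $\omega$ has order $j+1$.

On the torus, consider the operator $\mathcal DY:=\Lie_YF$, with values in $L^2(\nu)$. The operator $\mathcal D^*\mathcal D$ is self-adjoint and elliptic: its principal symbol at $\zeta\ne0$ is the fiber integral of $\zeta(v)^2(p(v)Y)^2$, which is positive for $Y\neq0$. Its kernel is $\mathfrak k$. By the Fredholm alternative, $\omega=\mathcal D^*\psi$ for a smooth periodic function $\psi$ on $S\M$. Summing over lattice translates, we obtain $\int\omega(X)\,dx=\int\psi\,\Lie_XF\,d\nu$ for compactly supported $C^1$ fields $X$ on $\R^d$. For $X=\phi_{a,L}f$, this reads
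\[
\int\phi_{a,L}\,\omega(f)\,dx=\int\psi\,d\phi_{a,L}(v)\,p(v)f\,d\nu+\int\psi\,\phi_{a,L}\,\Lie_fF\,d\nu .
\]
Choose a smooth $\tilde\phi\ge|\phi|\max|\psi|$, supported in the open unit ball. Since $\Lie_fF\le0$, \eqref{eq:parts} bounds the modulus of the last term by $\int d\tilde\phi_{a,L}(v)\,p(v)f\,d\nu$. After integration over the fibers, this bound and the first term are each $L^{-1}$ times a sum of integrals of the type \eqref{eq:order}. The claim follows.

\emph{(iii) Quadratic growth.}
By \eqref{eq:noether}, the functions $J_i=p(v)Y_i$ are constant along geodesics. Since the $Y_i$ are independent and $m<d$, their common zero set $\Sigma\subseteq S\M$ is a nonempty sphere bundle, cut out transversally in each fiber. The measure $\nu_0=\delta(J_1)\cdots\delta(J_m)\,\nu$ induced on $\Sigma$ is smooth, positive, periodic and invariant. Apply \eqref{eq:parts} to $\nu_0$ and a nonzero bump $\phi\ge0$. This gives
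\[
cR^d\le\int\phi_{0,R}\,d\nu_0\le R^{-1}\sum_i\int(\partial_i\phi)_{0,R}\;\omega_i(f)\,dx,
\]
where $\omega_i$ is the fiber integral of $v_i\,p(v)$ over $\Sigma$. Each $\omega_i$ annihilates $\mathfrak k$, so it has order $1$. Hence $cR^d\le CR^{d-2}\|f\|_R$, which is (a).

If $m=0$, every form has every order, and $\|f\|_R$ grows faster than any power. For (b), only the case $m=1$ remains.

\emph{(iv) Adapted coordinates in the plane.}
Now $\Sigma=\{\pm T\}$, where the unit field $T$ is chosen so that $(Y_1,T)$ is positively oriented. This frame is periodic, and it commutes because the flow of $Y_1$ preserves $\Sigma$. It defines global coordinates $(x,z)$ with $Y_1=\partial_x$ and $T=\partial_z$. They are bi-Lipschitz equivalent to the old ones, and the lattice still acts by translations. We may therefore work in these coordinates. By step (ii), the form $dz$ has order $1$.

Write $f=-(k,h)$ and $p=(P,\eta)$. Along geodesics, $P$ is constant and $Pk+\eta h$ has derivative at least $1$. Vertical lines are geodesics with $p=(0,\pm1)$, so
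\begin{equation}\label{eq:hz}
h_z\ge1 .
\end{equation}
By strong convexity and periodicity, a geodesic with small $P$ is a graph over the $z$-axis with $|\eta|=1+O(|P|)$ and $c|P|\le|dx/dz|\le C|P|$. Its horizontal velocity has the sign of $P$.

\emph{(v) Cubic growth.}
Suppose that $\|f\|_R=o(R^3)$. Fix $0<\delta<1$. Let $E(L)$ and $H(L)$ be the maxima of $|f|$ and $|h|$ on the box
\[
Q_L=\{|x|\le L,\ |z|\le\delta^2L^2\}.
\]
Below, the constants are independent of $\delta$ and $L$, and $L$ is large depending on $\delta$.

Let $a\in Q_L$. The disc of radius $\delta L$ about $a+(0,\delta^2L^2)$ lies in $Q_{2L}$. By the intermediate value theorem, each of its points $b$ is reached from $a$ by an upward geodesic with $|P|\le C/(\delta L)$. Hence $h(a)\le h(b)+CE(2L)/(\delta L)$. Average over $b$ against a fixed bump and use \eqref{eq:order} for $dz$. This bounds $h(a)$ from above. The disc below $a$ gives the lower bound in the same way. Therefore
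\begin{equation}\label{eq:H}
H(L)\le\frac{C\,E(2L)}{\delta L}.
\end{equation}

Next, follow the two geodesics with $P=\pm1/(\delta^2L)$ from $a$ to the axis $z=0$. They arrive at points with $|x|\le C_0L$, for a constant $C_0\ge1$. Since $Pk+\eta h$ increases along both,
\[
|k(a)|\le\|f\|_{C_0L}+C\delta^2L\,H(C_0L).
\]
With $q=2C_0$, this and \eqref{eq:H} give
\[
E(L)\le\|f\|_{C_0L}+C_1\delta\,E(qL).
\]
Choose $\delta$ so that $C_1\delta\le q^{-6}/2$. Since $E(L)=O(L^6)$, iteration gives
\[
E(L)\le\sum_{j\ge0}2^{-j}q^{-6j}\|f\|_{C_0q^jL}=o(L^3).
\]
By \eqref{eq:H}, $H(L)=o(L^2)$. But \eqref{eq:hz} gives $H(L)\ge\delta^2L^2$, a contradiction.
\end{pf}

\section{Conclusions}

Lifting a Lyapunov function to the tangent bundle creates a feasibility question that has no counterpart for gradient descent. For smooth, strongly convex Finsler structures, nets of geodesics under tension account for every obstruction and determine the speed that contraction requires. On a complete symmetric surface, feasibility can be decided one geodesic at a time.

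Several questions remain. For periodic structures in dimension $d\ge3$, the optimal growth exponent lies between two and three, by Theorem \ref{thm:per} and the product of Example \ref{ex:cubic} with a Euclidean factor. We have not determined it. The proof of Theorem \ref{thm:main} uses strong convexity, so it does not cover the polyhedral structures that occur in consensus problems. Nor have we treated non-homogeneous Finsler-Lyapunov functions or the horizontal functions of \cite{FS}.

\end{document}
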